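\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb,framed,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{\LARGE \bf A Short Proof of Generic Uniqueness for the Average Energy\\ Controllability Score with a Positive Definite Weight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The weighted average energy controllability score (W-AECS) ranks the nodes of a linear network by the actuation allocation that minimizes an expected steering energy. Sato proved that, for a positive definite weighting matrix and any system matrix, this allocation exists and is unique for almost every time horizon. We give a short, self-contained proof of this theorem. One completed square yields both existence and strict convexity, and one eigenvector identifies the horizons at which two allocations can share a Gramian. No derivative, determinant, or analyticity argument is needed. The proof confines the exceptional horizons to finitely many explicit arithmetic progressions, which do not depend on the weight.
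\end{abstract}

\section{Introduction}

An intervention in a large network often has to be placed before a reliable control law can be designed. Controllability scores, introduced by Sato and Terasaki \cite{ST}, guide this choice by dividing a unit actuation budget among the nodes so as to optimize a function of the controllability Gramian. Reachable volume leads to the volumetric controllability score (VCS), and mean steering energy leads to the average energy controllability score (AECS). Sato \cite{S} added a matrix weight describing the transitions of interest, and called the result W-AECS.

An optimal allocation can serve as a score only if it is unique. The main theorem of \cite{S}, stated there as Corollary~1, guarantees this for every system matrix and almost every horizon, provided that the weight is positive definite. Its proof has three separate parts. Existence is obtained from a sequence argument near the singular Gramians. Strict convexity is obtained from a second directional derivative and matrix square roots, under an injectivity assumption. That assumption is then verified by forming a Gram determinant, finding its short-horizon asymptotics, and applying the zero-set theorem for real analytic functions.

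Related work offers alternatives for the last part. For VCS and AECS, Sato and Kawamura \cite[Theorem~1]{SK} use a simpler analytic determinant, built from the diagonals of the Gramians. Umezu and Sato \cite[Appendix~F, Theorem~7]{US} establish uniqueness of the same two scores outside an at most countable set determined by the eigenvalues of the system matrix. Theirs is the closest precedent for our treatment of the horizon. For strict convexity, both \cite{SK} and the later analysis in \cite{SP} rely on Hessians.

This paper proves the full theorem of \cite{S} from two observations.
\begin{enumerate}
\item For a positive definite weight, completing a square gives a family of affine lower bounds on the objective. One member of the family proves existence. Another proves strict convexity under the injectivity assumption.
\item The kernel of the Gramian map is preserved by multiplication with the system matrix on the left and its transpose on the right. If the kernel is nonzero, it contains a common eigenvector of these operations, which reduces injectivity to a scalar integral.
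\end{enumerate}
Both tools are classical, as Remarks~\ref{rem:square} and~\ref{rem:kernel} explain. Our contribution is the shorter proof that they provide.

Section~II recalls the scoring problem, and Section~III contains the entire proof. Section~IV gives two examples, and Section~V summarizes the argument and its scope.

{\bf Notations:}
We write $O$ for a zero matrix, $I_n$ for the identity, $\mathbf 1$ for the all-ones vector, and $\mathrm i$ for the imaginary unit. For real symmetric matrices, $X\succeq Y$ and $X\succ Y$ mean that $X-Y$ is positive semidefinite and positive definite, respectively. The set of complex eigenvalues of $A$ is $\sigma(A)$, and $\diag(p)$ is the diagonal matrix with diagonal $p$. Transposition never involves conjugation.

\section{Preliminaries}

\subsection{Virtual actuation and the Gramian}

Let $A\in\mathbb R^{n\times n}$ be arbitrary and let $T>0$. An allocation is a point of the simplex
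\[
\Delta_n:=\{p\in\mathbb R^n\mid \mathbf 1^\top p=1,\ p_1,\dots,p_n\ge0\}.
\]
It specifies the system $\dot x=Ax+\diag(\sqrt{p_1},\dots,\sqrt{p_n})u$, whose controllability Gramian on $[0,T]$ is
\begin{equation}
W(p):=\int_0^T \exp(At)\diag(p)\exp(A^\top t)\,\mathrm dt .
\label{eq:W}
\end{equation}
We use \eqref{eq:W} for all $p\in\mathbb R^n$, so that $W$ is a linear map. Its dependence on $T$ is suppressed.

\subsection{The scoring problem}

When $W(p)\succ O$, the least input energy needed to displace the terminal state by $z$ is $z^\top W(p)^{-1}z$. For a random displacement with second moment $M=\mathbb E[zz^\top]$, the mean of this energy is
\[
J(p):=\tr\bigl(W(p)^{-1}M\bigr).
\]
This interpretation is not used in the proofs, and $M$ may depend on $T$ in any way. Following \cite{S}, a W-AECS is a solution of
\begin{framed}
\vspace{-1em}
\begin{equation}
\begin{aligned}
&\text{minimize} && J(p)\\
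&\text{subject to} && p\in F:=\{q\in\Delta_n\mid W(q)\succ O\}.
\end{aligned}
\label{eq:P}
\end{equation}
\vspace{-1em}
\end{framed}
\noindent
The set $F$ is convex because $W$ is linear. It contains $\mathbf 1/n$ because $\exp(At)\exp(A^\top t)\succ O$ for every $t$. Since matrix inversion is continuous, so is $J$ on $F$.

\section{Well-Posedness of Weighted Average Energy Controllability Scoring}

For a real symmetric $n\times n$ matrix $Y$, define
\[
\ell_Y(p):=\tr\bigl((2Y-YW(p)Y)M\bigr).
\]
This is an affine function of $p$.

\begin{lemma}\label{lem:square}
Let $M\succ O$ and $p\in F$. Then $J(p)\ge \ell_Y(p)$, with equality if and only if $Y=W(p)^{-1}$.
\end{lemma}
\begin{proof}
Put $Z:=W(p)^{-1}-Y$. Expanding the product gives
\[
J(p)-\ell_Y(p)=\tr\bigl(ZW(p)Z\,M\bigr),
\]
which vanishes if $Z=O$. If $Z\ne O$, then $ZW(p)Z$ is positive semidefinite and nonzero. It is therefore a nonempty sum of matrices $uu^\top$ with $u\neq0$, each of which contributes $u^\top Mu>0$ to the trace.
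\end{proof}

\begin{remark}\label{rem:square}
Lemma~\ref{lem:square} is the standard variational formula for a matrix inverse. The case $M=I_n$ appears, for instance, in \cite[Lemma~2.1]{Z}. The use of dual bounds for trace criteria is also well established in optimal experimental design \cite{P}.
\end{remark}

\subsection{Existence of an optimal solution}

We first take $Y$ of rank one.

\begin{lemma}\label{lem:exist}
If $M\succ O$, then Problem~\eqref{eq:P} has a solution.
\end{lemma}
\begin{proof}
For $p\in F$ and $0\ne v\in\mathbb R^n$, the matrix $Y:=vv^\top/(v^\top W(p)v)$ satisfies $YW(p)Y=Y$. Lemma~\ref{lem:square} gives $J(p)\ge v^\top Mv/(v^\top W(p)v)$. Since $v$ is arbitrary,
\begin{equation}
J(p)\,W(p)\succeq M .
\label{eq:bound}
\end{equation}
Let $c:=J(\mathbf 1/n)>0$. The set $\{p\in\Delta_n\mid cW(p)\succeq M\}$ is compact and lies in $F$. By \eqref{eq:bound}, it contains every $p\in F$ with $J(p)\le c$, including $\mathbf 1/n$. Hence $J$ attains a minimum on this set, and that is its minimum on $F$.
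\end{proof}

\subsection{Strict convexity}

We next take $Y$ to be the inverse of an intermediate Gramian. The following hypothesis is the one used in \cite{S}.

\begin{assumption}\label{as:inj}
If $d\in\mathbb R^n$ satisfies $\mathbf 1^\top d=0$ and $W(d)=O$, then $d=0$.
\end{assumption}

\begin{theorem}\label{thm:convex}
If $M\succ O$ and Assumption~\ref{as:inj} holds, then $J$ is strictly convex on $F$.
\end{theorem}
\begin{proof}
Let $p,q\in F$ and $0<s<1$. Put $r:=(1-s)p+sq$ and $Y:=W(r)^{-1}$. By Lemma~\ref{lem:square},
\begin{align*}
J(r)=\ell_Y(r)&=(1-s)\ell_Y(p)+s\,\ell_Y(q)\\
&\le(1-s)J(p)+sJ(q).
\end{align*}
Equality forces $W(p)=Y^{-1}=W(q)$, and then Assumption~\ref{as:inj} with $d=p-q$ gives $p=q$.
\end{proof}

To verify Assumption~\ref{as:inj}, let $\Theta(A)$ be the set of horizons $T>0$ such that
\begin{equation}
\int_0^T e^{(\lambda+\mu)t}\,\mathrm dt=0
\quad\text{for some }\lambda,\mu\in\sigma(A),
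\label{eq:theta}
\end{equation}
where $\lambda=\mu$ is allowed. The integral is $T$ if $\lambda+\mu=0$, and $(e^{(\lambda+\mu)T}-1)/(\lambda+\mu)$ otherwise. It therefore vanishes exactly when $\lambda+\mu$ is nonzero and purely imaginary and
\[
T=\frac{2\pi k}{|\lambda+\mu|}\quad\text{for some } k\in\{1,2,\dots\}.
\]
Thus $\Theta(A)$ is a finite, possibly empty, union of arithmetic progressions. In particular, it has measure zero.

\begin{theorem}\label{thm:inj}
For every $A\in\mathbb R^{n\times n}$ and every $T>0$ outside $\Theta(A)$, the map $W$ is injective on $\mathbb R^n$. Hence Assumption~\ref{as:inj} holds.
\end{theorem}
\begin{proof}
Suppose that $W(d)=O$ with $d\ne0$. Then the complex vector space
\[
K:=\Bigl\{X\in\mathbb C^{n\times n}\Bigm| \int_0^T\! \exp(At)X\exp(A^\top t)\,\mathrm dt=O\Bigr\}
\]
contains $\diag(d)\ne O$. Since $A$ commutes with $\exp(At)$, the maps $X\mapsto AX$ and $X\mapsto XA^\top$ send $K$ into itself. The first has a nonzero eigenspace in $K$. The second commutes with the first, so it preserves that eigenspace and has an eigenvector there. We obtain $O\ne X\in K$ with
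\[
AX=\lambda X,\qquad XA^\top=\mu X .
\]
Nonzero columns of $X$ and $X^\top$ show that $\lambda,\mu\in\sigma(A)$. Moreover, $\exp(At)X\exp(A^\top t)=e^{(\lambda+\mu)t}X$. Thus $X\in K$ implies \eqref{eq:theta}, contradicting $T\notin\Theta(A)$.
\end{proof}

\begin{remark}\label{rem:kernel}
We claim no novelty for an eigenvalue criterion on the horizon. Umezu and Sato \cite[Theorem~7]{US} give one for VCS and AECS. We have not examined their proof in detail, and it may overlap with this step. A similar condition, with differences of eigenvalues, governs controllability under sampling \cite{KHN}. Theorem~\ref{thm:inj} can also be derived by vectorizing the integral, computing the spectrum of a Kronecker sum, and applying the spectral mapping theorem. Working inside $K$ replaces those steps by the standard construction of a common eigenvector \cite[Section~1.3]{HJ}, and needs no separate treatment of nondiagonalizable $A$.
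\end{remark}

\subsection{Uniqueness}

We can now state \cite[Corollary~1]{S} with an explicit exceptional set.

\begin{corollary}\label{cor:main}
Let $A\in\mathbb R^{n\times n}$ be arbitrary. For every $T>0$ outside $\Theta(A)$ and every $M\succ O$, Problem~\eqref{eq:P} has exactly one solution. In particular, for any family of positive definite weights $M(T)$, W-AECS exists and is unique for almost all $T>0$.
\end{corollary}
\begin{proof}
A solution exists by Lemma~\ref{lem:exist}. By Theorems~\ref{thm:convex} and~\ref{thm:inj}, the midpoint of two distinct solutions would be feasible and have a smaller objective value. The last claim follows because $\Theta(A)$ has measure zero and does not depend on the weight.
\end{proof}

\section{Examples}

The first example applies Corollary~\ref{cor:main} at a prescribed horizon, where an almost-everywhere statement gives no information.

\begin{example}
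Let $A=-L$, where $L$ is the Laplacian of a directed graph with nonnegative edge weights. By Gershgorin's theorem, each eigenvalue of $A$ lies in a disc $|z+L_{jj}|\le L_{jj}$, so it is zero or has negative real part. No sum of two such numbers is nonzero and purely imaginary. Hence $\Theta(A)=\emptyset$, and W-AECS is unique for all $T>0$ and all $M\succ O$. This covers the Laplacian brain-network model of \cite[Section~IV]{S}, where $T=100$ and $M\succeq0.01\exp(AT)\exp(A^\top T)\succ O$. The corresponding result for VCS and AECS is in \cite[Appendix~F]{US}.
\end{example}

Uniqueness can fail at particular horizons, as observed in \cite[Section~IV]{ST}. The harmonic oscillator shows that it can fail on all of $\Theta(A)$.

\begin{example}
Let $A=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. Then $\sigma(A)=\{\mathrm i,-\mathrm i\}$ and $\Theta(A)=\{\pi,2\pi,\dots\}$. The columns of $\exp(At)$ are $(\cos t,-\sin t)^\top$ and $(\sin t,\cos t)^\top$. For $T\in\Theta(A)$, integration gives $W(p)=(T/2)I_2$ for every $p\in\Delta_2$. All allocations are therefore optimal, whatever the weight.
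\end{example}

\section{Conclusions}

\subsection{Summary}

For positive definite weights, we have recovered the existence, strict convexity, and generic uniqueness results of \cite{S} without using any lemma of that paper. Two substitutions in Lemma~\ref{lem:square} replace its boundary sequence argument and its Hessian computation. A common eigenvector replaces its Gram determinant, short-horizon limit, and zero-set theorem.

\subsection{Extension}

The proof also applies to prescribed input directions $b_1,\dots,b_m$ and a compact convex allocation set in $\Delta_m$, the setting of \cite{SP}. Assume that the matrices $b_jb_j^\top$ are affinely independent and that some admissible allocation has a positive definite Gramian. Use that allocation in place of $\mathbf 1/n$, and $\sum_jp_jb_jb_j^\top$ in place of $\diag(p)$. The proof of Theorem~\ref{thm:inj} shows that $K=\{O\}$ for $T\notin\Theta(A)$, so distinct allocations have distinct Gramians. Existence and uniqueness then follow as before for every such $T$ and every $M\succ O$.

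\subsection{Future work}

The condition $T\notin\Theta(A)$ is sufficient for uniqueness, and we have not determined for general $A$ and $M$ which horizons in $\Theta(A)$ actually admit several solutions. Singular weights are also outside the scope of Corollary~\ref{cor:main}, as they are in \cite{S}.

\end{document}
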